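# The Price of Never Getting Worse in Memory-Restricted Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming PCA under the requirement that the spectral error does not increase as more points arrive. The sample bound of Li, Lin and Lu (2016) for their dynamic block power method contains a factor $\log\log(1/\varepsilon)$ and a burn-in of order at least $kd$. Both can be removed if the error may fluctuate. We show that each returns under one natural reading of the requirement.

If the error must eventually stop increasing along the run, the optimal sample complexity at confidence $p$ is $(\log\log(1/\varepsilon))^{p+o(1)}/\varepsilon^2$, with the confidence level in the exponent. The optimal mean squared error has order $\log\log n/(n\log\log\log n)$.

If instead the probability of meeting each accuracy goal must never drop, then $\Omega(kd/\log d)$ samples are needed on every distribution, including those on which $\mathrm{polylog}(d)$ would otherwise suffice. We determine the worst-case threshold with its leading constant.

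The lower bounds allow unlimited memory. The matching algorithms use $O(kd)$ memory.

## 1 Introduction

In streaming PCA, points in $\mathbb R^d$ arrive one at a time, and an algorithm with $O(kd)$ memory estimates the span of the first $k$ principal components. Li, Lin and Lu (2016) asked for algorithms that need no accuracy goal in advance and continue to improve with the data. Their method, DBPCA, reaches spectral error $\varepsilon\le1/\sqrt{kd}$ with
$$O\Big(\frac{\lambda_k\log(dL)}{\varepsilon^2\Delta^3}\Big)\text{ samples},\qquad L=O\Big(\frac{\lambda_k}{\Delta}\log\frac d\varepsilon\Big),$$
where $\Delta$ is the eigengap. This bound grows as $\log\log(1/\varepsilon)/\varepsilon^2$, and it says nothing before about $kd$ samples.

Later analyses of Oja's algorithm give error bounds of order $1/n$ for the squared error, with only polylogarithmic dependence on $d$ (Jain et al., 2016; Allen-Zhu and Li, 2017; Huang et al., 2021). The statistical lower bounds of Allen-Zhu and Li (2017) and Gu et al. (2026) likewise contain neither an iterated logarithm nor a power of $d$.

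In these guarantees, however, it is an upper bound on the error that decreases. One can ask for the error itself to decrease in two ways. It can be monotone *along the run*, so that an update does not replace an estimate by a worse one. Or it can be monotone *in law*, so that a longer stream never lowers the chance of meeting a goal.

Such requirements are studied in learning theory, following Viering et al. (2019). Mhammedi (2021) obtained monotonicity along the run for bounded losses, at rates that include a $\log\log n$ factor. Bousquet et al. (2022) showed that any classifier can be given a monotone expected error at a cost independent of the dimension. The closest lower bounds are those of Farrell (1964) and Duchi and Haque (2024). They show that $\log\log n$ is needed in error bounds holding *simultaneously* for all $n$; Pham et al. (2025) give such bounds for Oja's algorithm. These lower bounds concern rare times along each run, and they impose no extra cost at a given time.

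We determine the price of both requirements for PCA. Section 3 shows that along the run, the iterated logarithm can be reduced to its $p$-th power at confidence $p$, and no further. To our knowledge, neither direction of this statement was known. Section 4 shows that monotonicity in law forces a burn-in nearly linear in $kd$.

## 2 Preliminaries

Let $1\le k\le d/2$ and $m=k(d-k)$. We identify a $d\times k$ orthonormal matrix $Z$ with its span, and write $P_Z=ZZ^\top$. The metric $s(Z,Z')=\|P_Z-P_{Z'}\|$ is the sine of the largest principal angle. Let $\mu$ be the uniform distribution on subspaces, $B(Z,r)$ the closed ball of radius $r$, and $V(r)=\mu(B(Z,r))$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product.

**Assumption 1.** The points $x_n$ are i.i.d., have mean zero, and satisfy $\|x_n\|\le1$. Their covariance $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ with $\Delta=\lambda_k-\lambda_{k+1}>0$. Other eigenvalues may coincide.

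Let $U$ be the top-$k$ eigenspace. An algorithm outputs a subspace $Q_n$ depending on $x_1,\dots,x_n$ and private randomness. Its squared error is $\Phi_n=s(U,Q_n)^2$. Our algorithms store a constant number of $d\times k$ matrices and scalars. We do not bound their running time.

The following lemmas are proved in Appendices A and B.

**Lemma 1.** The ratio $V(r)/r^m$ is nondecreasing on $(0,1]$ and lies in $[d^{-k},1]$. If $r\le0.7$ and $0<t\le1$, then $V(tr)\ge t^{2m}V(r)$.

**Lemma 2.** There are a universal constant $C_0\ge1$ and an $O(kd)$-memory procedure $\mathrm{Est}(g,b)$ as follows. Call $(g,b)$ *admissible* if $0<g\le1$ and $b\ge C_0k^2g^{-5}\ln^4(db)$. For such a pair, the procedure reads $b$ points and either rejects or returns a subspace $\hat U$.

(a) For each $\delta\in[(db)^{-20},1]$, the probability that it returns $\hat U$ with $s(U,\hat U)>C_0\sqrt{\ln(2/\delta)/(g^3b)}$ is at most $\delta$.

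(b) If $\Delta\ge g$, it rejects with probability at most $(db)^{-20}$.

Lemma 2 is assembled from standard tools. Part (a) holds even when the guess $g$ exceeds the true gap.

## 3 Monotonicity Along the Run

Let $\mathcal M$ be the event that $\Phi_{n+1}>\Phi_n$ for only finitely many $n$. Write $\ell_n=\ln\ln n$.

Like the wrapper of Mhammedi (2021), Algorithm 1 replaces its output only when a referee certifies an improvement. In addition, it proposes candidates rarely, on a schedule with a random phase, and perturbs them so that they are seldom accurate by accident. Throughout this section, epoch $i$ consists of the steps $2^i<n\le2^{i+1}$.

**Algorithm 1** (inputs $0<g\le\Delta$ and $\delta\in(0,1)$).

Choose $i_0\ge\max(10,1+1/\delta)$ such that $(g,2^{i-1})$ is admissible for all $i\ge i_0$. Set
$$J_i=\log_2\ln i,\qquad S_i=\sum_{l=i_0}^i\frac1{J_l},\qquad e_i=(g^32^i)^{-1/2},\qquad\rho_i=3C_0e_i\sqrt{\ln i}.$$
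Draw the output $Q\sim\mu$, set $Z=Q$, and draw $\omega$ uniformly from $[0,1)$. Call $i$ *marked* if $\lfloor\omega+S_i\rfloor>\lfloor\omega+S_{i-1}\rfloor$. In each epoch $i\ge i_0$, do the following, replacing any rejection by an arbitrary subspace.

1. If $i$ is marked, compute $\hat U=\mathrm{Est}(g,2^{i-1})$ on the first half of the epoch. Draw a new candidate $Z$ uniformly from $B(\hat U,e_i)$.
2. Compute the referee $R=\mathrm{Est}(g,2^{i-1})$ on the second half.
3. If $s(Z,R)+2\rho_i\le s(Q,R)$, set $Q\leftarrow Z$.

For the lower bound, let $\mathcal X_U$ have density proportional to $\exp(\|P_Ux\|^2)$ on the unit sphere. By symmetry its covariance is $\lambda_{k+1}I+\Delta P_U$. The tilt increases $\mathbb E\|P_Ux\|^2$, so $\Delta>0$.

**Theorem 1.**

(a) Fix $d$, $k$ and any algorithm. For $\mu$-almost every $U$, the following hold under $\mathcal X_U$. For all $p\in(0,1)$ and $K>0$,
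$$\liminf_{n}\ \Pr\big[\mathcal M\text{ and }\Phi_n\le K\ell_n^{\,p}/n\big]\le p\Pr[\mathcal M].$$
Moreover, for some $c=c(d,k)>0$,
$$\limsup_n\ \frac{n\ln\ell_n}{\ell_n}\,\mathbb E\Phi_n\ge c\Pr[\mathcal M].$$

(b) Under Assumption 1, Algorithm 1 has $\Pr[\mathcal M]=1$, and with probability at least $1-\delta$ its error never increases. For all $p\in(0,1)$,
$$\liminf_n\ \Pr\big[\Phi_n\le\ell_n^{\,p}/n\big]\ge p.$$
Moreover, $\mathbb E\Phi_n=O\big(\ell_n/(g^3n\ln\ell_n)\big)$ for all large $n$.

Consider algorithms with $\Pr[\mathcal M]=1$ that reach every small error $\varepsilon$, with probability $p$, after $O((\log\log(1/\varepsilon))^\beta/\varepsilon^2)$ samples. The theorem says that the infimum of the achievable exponents $\beta$ is exactly $p$. For example, the median error costs $\sqrt{\log\log(1/\varepsilon)}$, up to $o(1)$ in the exponent.

Part (a) also applies to algorithms with $\Phi_n=O(1/n)$ in probability. For almost every $U$, such an algorithm almost surely increases its error infinitely often.

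### 3.1 Proof of Theorem 1(a)

The idea is that an algorithm cannot safely move while $n\Phi_n$ is much smaller than $\ell_n$. While it waits, $n\Phi_n$ doubles in each epoch. Every visit to a small value is therefore followed by a climb through all the larger ones.

Constants in this subsection and Appendix C may depend on $d$ and $k$. Draw $U\sim\mu$. Let $\mathcal F_n$ be generated by the first $n$ points and the algorithm's randomness. Let $\Pi_n$ be the posterior law of $U$ given $\mathcal F_n$, and put $W_n=\sum_{t\le n}(x_tx_t^\top-A)$.

**Lemma 3.** Suppose $w\ge1$ and $\|W_n\|_F\le w\sqrt n$. Then $\Pi_n$ has $\mu$-density at most $e^{Cw^2}n^{m/2}$. Also, every ball of radius $n^{-1/2}$ centered within $5w/\sqrt n$ of $U$ has $\Pi_n$-mass at least $e^{-Cw^2}$.

Since $\mathbb E\|W_n\|_F^2\le n$, the density bound is an $\mathcal F_n$-event of probability at least $1-w^{-2}$. Hence
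$$\Pr[\Phi_n\le\xi/n]\le w^{-2}+e^{Cw^2}\xi^{m/2}.\tag{1}$$
The left side thus tends to zero with $\xi$, uniformly in $n$.

Next, every move is harmful for a whole ball of possible truths, however short the move is.

**Lemma 4.** There is $c_0\in(0,1/2)$ such that for all $Q\ne Q'$ and $0<\rho\le c_0$, some $O$ with $s(O,Q)\le\rho$ satisfies $s(Z,Q')>s(Z,Q)$ for every $Z\in B(O,c_0\rho)$.

Let $T$ be a large perfect square, and let $H=\kappa\ln T$ for a small constant $\kappa>0$. Call an epoch $i\in[T,2T)$ *exceptional* if $2^i\Phi_{2^i}\le H$ and the output changes during the epoch. Let $X$ count the exceptional epochs. Let $\mathcal M_T$ be the event that the error does not increase after step $2^T$.

**Lemma 5.** $\mathbb E[X\mathbf 1_{\mathcal M_T}]=O(T/\ln T)$.

Lemmas 3–5 are proved in Appendix C. To apply them, define
$$y_i=\lfloor\log_2(2^i\Phi_{2^i})\rfloor,\qquad J=\lfloor\log_2H\rfloor,\qquad J'=\lfloor\sqrt J\rfloor,$$
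and let $N_l$ count the epochs $i\in[T,2T)$ with $y_i=l$. If $y_i<J$ and $i$ is not exceptional, then $y_{i+1}=y_i+1$. Therefore
$$N_l\le N_{l+1}+X+1\qquad(l<J).\tag{2}$$

The events $\mathcal M_T$ increase to $\mathcal M$. By Lemma 5, (1) and Markov's inequality, there are events $\mathcal B_T$ with $\Pr[\mathcal B_T]\to0$ such that on $\mathcal M\setminus\mathcal B_T$,
$$X\le T/\sqrt{\ln T}\qquad\text{and}\qquad\#\{i:y_i<-J'\}=o(T).$$
Here and below the $o(\cdot)$ bounds are deterministic.

On this event $J^2(X+1)=o(T)$. So (2) gives $N_l\le N_{l'}+o(T/J)$ whenever $-J'\le l\le l'\le J$. Up to a total error $o(T)$, the lowest of these levels thus hold at most their proportional share of the epochs, and level $J$ holds at least its share. Consequently,
$$\#\{i:y_i\le pJ+O(1)\}\le(p+o(1))T,\qquad\#\{i:y_i\ge J\}\ge(1-o(1))T/J.\tag{3}$$

Along a subsequence of $T$, we have $\Pr[\mathcal B_T\mid U]\to0$ for almost every $U$. Fix such a $U$; this choice does not depend on $p$ or $K$. For $n=2^i$ with $T\le i<2T$, we have $\ell_n=\ln T+O(1)$. Hence $\Phi_n\le K\ell_n^p/n$ implies $y_i\le pJ+O(1)$, while $y_i\ge J$ implies $n\Phi_n\ge H/2$. Taking expectations in (3) and averaging over $i$ proves both claims. ∎

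### 3.2 Proof of Theorem 1(b)

By Lemma 2, the referee of epoch $i$ satisfies $s(U,R)\le\rho_i$ with probability at least $1-i^{-2}$. In that case any replacement obeys
$$s(U,Z)\le s(Z,R)+\rho_i\le s(Q,R)-\rho_i\le s(U,Q).$$
A union bound and the Borel–Cantelli lemma give the two monotonicity claims.

Fix a large $i$. Let $j'<j$ be the last two marked epochs up to $i$, and let $h=i-j$. Then
$$\Pr[h<l]=\min(1,S_i-S_{i-l}).$$
It follows that $h<J_i$, that each value of $h$ has probability at most $2/J_i$, and that $h/J_i$ converges in law to the uniform distribution on $[0,1]$. Also $j-j'\le J_j+1$ and $S_j-S_{j'-1}>1$, so $j-j'\ge J_i-2$.

Condition on $\omega$. Let $z$ and $r$ be the errors of the candidate and the referee in epoch $i$. Integrating the tail bound of Lemma 2 gives
$$\mathbb E[z^2+r^2\mid\omega]=O(e_i^22^h).$$

Let $E$ be the event that $Q_0$, or a candidate drawn before epoch $j$, lies within $4\rho_i$ of $U$. By Lemma 1, the candidate of epoch $l$ lies within $x$ of $U$ with probability at most $x/e_l$, whatever the center of its ball. Summing a geometric series,
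$$\Pr[E\mid\omega]=O(\rho_i/e_{j'})=O(2^{-h/2}).$$

If the output after epoch $i$ is not $Z$, the comparison in step 3 failed, so its error is at most $z+2r+2\rho_i$. Either this error is at most $4\rho_i$, in which case $E$ holds, or it is at most $2z+4r$. Thus for $2^{i+1}\le n<2^{i+2}$,
$$\sqrt{\Phi_n}\le2z+4r+4\rho_i\mathbf 1_E.\tag{4}$$

With probability $p-o(1)$ we have $\sqrt{J_i}\le h\le pJ_i-\sqrt{J_i}$. For such $h$, the event $E$ has conditional probability $o(1)$. Since $\ell_n\sim2^{J_i}$, Markov's inequality in (4) then gives $\Phi_n\le\ell_n^p/n$ with conditional probability $1-o(1)$.

Finally, squaring (4) and averaging over $h$ gives
$$\mathbb E\Phi_n\le O\Big(\frac{e_i^2}{J_i}\Big)\sum_{0\le h<J_i}\big(2^h+2^{-h/2}\ln i\big)=O\Big(\frac{e_i^2\ln i}{J_i}\Big).\qquad∎$$

## 4 Monotonicity in Law

Here algorithms start from $Q_0\sim\mu$, as those of Li, Lin and Lu do. An algorithm is *monotone in law* if $\Pr[s(U,Q_n)\le\varepsilon]$ is nondecreasing in $n$, for every $\varepsilon$ and every distribution satisfying Assumption 1. This implies that $\mathbb E\Phi_n$ is nonincreasing. The uniform start loses nothing in the worst case, since one can conjugate any algorithm by a random rotation.

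Define the excess variance of a subspace, and its maximum, by
$$a_Z=\Big\langle P_Z-\frac kdI,\,A\Big\rangle,\qquad a=a_U=\frac1d\sum_{i\le k<j}(\lambda_i-\lambda_j).$$
Then $a\ge\Delta/2$, and $|a_Z|\le k(\lambda_1-\lambda_d)\le kda$. Let $D(a)$ be the Kullback–Leibler divergence of $\mathrm{Bernoulli}(k/d+a)$ from $\mathrm{Bernoulli}(k/d)$. Since $k/d\le1/2$, we have $D(a)=\Theta(a\ln(1+ad/k))$.

**Theorem 2.** Let $0<\varepsilon\le1/2$.

(a) Suppose an algorithm is monotone in law. Then on every distribution satisfying Assumption 1,
$$\Pr[s(U,Q_n)\le\varepsilon]\le d^{\,n}\varepsilon^{m}.$$
For each $a\in(0,1-k/d]$, there is a distribution with this value of $a$ on which the probability is at most $(nD(a)+\ln2)/(m\ln(1/\varepsilon))$. Both bounds also hold if we assume instead that, on every distribution, $\mathbb E\|P_U-P_{Q_n}\|_F$ never exceeds its value at $n=0$.

(b) There is an $O(kd)$-memory algorithm that is monotone in law, knows neither $\varepsilon$ nor the spectrum, and reaches error $\varepsilon$ with probability $0.99$ after
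$$O\Big(\frac{kd\ln(1/\varepsilon)}{D(a)}\Big)+\tilde O\Big(\frac{k^2}{\Delta^5}+\frac1{\Delta^3\varepsilon^2}\Big)$$
samples. Here $\tilde O$ hides polylogarithmic factors, including in $d$.

(c) Fix $\varepsilon$, $k$ and $\lambda_1\ge\dots\ge\lambda_k>0$ with sum $\sigma\le1$. Consider the distributions with these top eigenvalues and $\lambda_{k+1}\le\lambda_k/2$. As $d\to\infty$, the least number of samples with which an algorithm monotone in law can reach error $\varepsilon$ with probability $1/2$ on all of them is
$$(1+o(1))\,\frac{kd\ln(1/\varepsilon)}{\sigma\ln d}.$$
This is attained with $O(kd)$ memory.

In the setting of (c), Lemma 2 needs only $\mathrm{polylog}(d)$ samples. For $k=1$, the alternative hypothesis in (a) says only that the mean spectral error is never worse than that of a random guess.

The proof of (a) uses monotonicity on distributions with arbitrarily small gaps, as Assumption 1 permits. Its conclusion applies to distributions with large gaps as well. Table 1 summarizes the two theorems.

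| Requirement | $\varepsilon\to0$, confidence $p$ | $d\to\infty$, setting of Theorem 2(c) |
|---|---|---|
| none (DBPCA bound) | $O(\log\log(1/\varepsilon)/\varepsilon^2)$ | $O(d\log d)$ |
| none (later work) | $\Theta(1/\varepsilon^2)$ | $\mathrm{polylog}(d)$ |
| monotone along the run | $(\log\log(1/\varepsilon))^{p+o(1)}/\varepsilon^2$ | |
| monotone in law | | $(1+o(1))\,kd\ln(1/\varepsilon)/(\sigma\ln d)$ |

*Table 1: Sample complexity under each requirement.*

### 4.1 Proof of the lower bounds in Theorem 2

We use the classical principle that an unbiased test has constant size on the boundary of its hypothesis (Lehmann and Romano, 2005, Chapter 4).

Let $\mathcal X_0$ be a mean-zero distribution on the unit ball whose covariance is a multiple of $I$. Let $\nu$ be the law of $Q_n$ under $\mathcal X_0$. We claim that for every subspace $U$,
$$\nu(B(U,\varepsilon))\le V(\varepsilon)\le\varepsilon^m.\tag{5}$$

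Mix $\mathcal X_0$ with weight $t>0$ of the uniform distribution on the unit sphere of $U$. The mixture satisfies Assumption 1 with top eigenspace $U$. As $t\to0$, the law of $Q_n$ tends to $\nu$ in total variation. Monotonicity therefore gives $\nu(B(U,r))\ge V(r)$ for all $U$ and $r$.

Both sides have the same average over $U\sim\mu$, so for each $r$ equality holds for almost every $U$. Enclosing $B(U,\varepsilon)$ in slightly larger balls with such centers proves (5).

Under the alternative hypothesis, the same argument and continuity give $\int\|P_U-P_Z\|_F\,d(\nu-\mu)(Z)=0$ for all $U$. Following the method of Schoenberg (1942), expand
$$\|P_U-P_Z\|_F=\sqrt{2k}\Big(1-\sum_{l\ge1}c_lk^{-l}\langle P_U,P_Z\rangle^l\Big),$$
where the $c_l$ are positive and summable. Integrating in $U$ against $\nu-\mu$ gives
$$\sum_{l\ge1}c_lk^{-l}\Big\|\int P_Z^{\otimes l}\,d(\nu-\mu)\Big\|_F^2=0.$$
All moments of $\nu$ and $\mu$ agree, so $\nu=\mu$, and (5) follows again.

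Now let $\mathcal X$ have covariance $A$. The matrix $((\operatorname{tr}A)I-A)/(d-1)$ is positive semidefinite with trace at most 1. It is therefore the covariance of a symmetric distribution $\mathcal X'$ supported on its unit eigenvectors and $0$. Apply (5) to $\mathcal X_0=\frac1d\mathcal X+\frac{d-1}d\mathcal X'$. Since $\mathcal X\le d\,\mathcal X_0$, the first bound in (a) follows.

For the other bounds, let $\mathcal X_0$ be uniform on $\{\pm u_1,\dots,\pm u_d\}$ for an orthonormal basis. Let $\mathcal X$ spread mass $k/d+a$ evenly over the first $k$ pairs, and the rest evenly over the others. Its divergence from $\mathcal X_0$ is $D(a)$. If $q$ is the success probability, data processing and (5) give $nD(a)\ge qm\ln(1/\varepsilon)-\ln2$. This proves (a).

For (c), give the pair $\pm u_i$ mass $\lambda_i$ if $i\le k$, and mass $(1-\sigma)/(d-k)$ otherwise. For large $d$ the latter is at most $1/d$. The likelihood ratio of $n$ points is then at most $d^N$, where $N\sim\mathrm{Bin}(n,\sigma)$ counts the points in $U$. For fixed $\xi\in(0,1)$, the success probability is at most
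$$d^{(1+\xi)\sigma n}\varepsilon^m+\Pr[N>(1+\xi)\sigma n].$$
This tends to zero at $n=\lfloor(1-\xi)kd\ln(1/\varepsilon)/(\sigma\ln d)\rfloor$. Monotonicity covers smaller $n$. ∎

### 4.2 Proof of the upper bounds in Theorem 2

The lower bound suggests the design. Before its output enters a small ball, the algorithm must reject isotropy at a level equal to the volume of that ball. To absorb rare mistakes, we mix in a shrinking amount of uniform noise, an idea of Bousquet et al. (2022).

Given a center $\hat U$, turn a point $x$ into a coin with heads probability $\|P_{\hat U}x\|^2+\frac kd(1-\|x\|^2)$. Averaged over $x$, its bias is $k/d+a_{\hat U}$. The *level-$\alpha$ test* passes when the number of heads is large, with ties randomized so that it passes with probability exactly $\alpha$ at bias $k/d$. Its passing probability $\pi_\alpha(q)$ at bias $q$ is nondecreasing in both $q$ and $\alpha$.

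**Algorithm 2** (parameters $\eta\in(0,1/10]$ and an integer $b_0\ge C\eta^{-3}$, for a large constant $C$).

Output $Q_0\sim\mu$. Block 0 consists of $x_1$. Draw $Z$ with $\mu$-density $1+\langle P_Z-\frac kdI,x_1x_1^\top\rangle$, set $r^*=1/2$, and perform step 4.

Block $j\ge1$ has $b_j=2^jb_0$ points. Put $\delta_j=(db_j)^{-8}$ and $b'=\lfloor\eta b_j/(2\log_2b_j)\rfloor$. Reserve the last $\lceil(1-\eta)b_j\rceil$ points for the test. Each step uses fresh points.

1. *Locate.* Run $\mathrm{Est}(g,b')$ for the admissible values among $g=1,\frac12,\frac14,\dots$, until one returns $\hat U$. Let $e$ be its error bound from Lemma 2(a) with $\delta=(db')^{-20}$. If none returns, go to step 4.
2. *Plan.* Toss $b'$ coins. Let $\underline q$ be their mean minus $\sqrt{\ln(2/\delta_j)/b'}$, truncated at $0$. Let $r$ be the least number in $[e/\eta,(1-3\eta)r^*]$ with $\pi_{V(r)}(\underline q)\ge1-\delta_j$. If there is none, go to step 4.
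3. *Test.* Run the level-$V(r)$ test. Draw $Z$ uniformly from $B(\hat U,r)$ if it passes, and from the complement otherwise. Set $r^*\leftarrow r$.
4. *Publish.* At the end of the block, output $Z$ with probability $w_j=1-1/b_j$, and a fresh draw from $\mu$ otherwise.

Call a block *good* if, whenever $\hat U$ is returned, $s(U,\hat U)\le e$ and $\underline q\le k/d+a_{\hat U}$. Since $b'\ge\sqrt{b_j}$, Lemma 2 and Hoeffding's inequality show that block $j$ is good with probability at least $1-\delta_j$, given the past.

The next lemma is proved in Appendix D.

**Lemma 6.** Let $\varepsilon\in(0,1)$ and $v=V(\varepsilon)$. For $0<r\le1/2$, let $f$ be the fraction of $B(\hat U,r)$ that lies in $B(U,\varepsilon)$.

(i) If $s(U,\hat U)\le\eta r$, $r\le(1-3\eta)r^*$ and $r^*\le1/2$, then $f\ge\min(1,v/V(r^*))$.

(ii) For every $\hat U$, we have $1-f\le16m(1-v)/r$.

(iii) $\int_{B(U,\varepsilon)}a_Z\,d\mu(Z)\ge av(1-v)/d^6$.

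**Monotonicity.** Fix the distribution and $\varepsilon\in(0,1)$. Let $\mathcal H_j$ record steps 1 and 2 of the first $j$ blocks. After block $j$, define
$$G_j=\Pr[s(U,Z)\le\varepsilon\mid\mathcal H_j]-v,\qquad\bar G_j=\mathbb EG_j.$$
The output succeeds with probability $v+w_j\bar G_j$. Lemma 6(iii) gives $G_0\ge av(1-v)/d^6>0$. It remains to show that $w_j\bar G_j$ is nondecreasing.

Suppose block $j$ runs a test. Write $\alpha=V(r)\le1/2$ and $\pi=\pi_\alpha(k/d+a_{\hat U})$. Then
$$G_j=\gamma(f-v),\qquad\gamma=\frac{\pi-\alpha}{1-\alpha}.$$
We first bound the possible harm in terms of $G_0$.

* Suppose $\gamma\ge0$. The function $\pi_\alpha$ is $b_j$-Lipschitz and $a_{\hat U}\le a$, so $\gamma\le2b_ja$. Since $r\ge1/b_j$, Lemma 6(ii) gives $v-f\le v(1-f)\le16mb_jv(1-v)$.
* Suppose $\gamma<0$. For $q\le k/d$, comparing the probabilities of individual outcomes gives $\pi_\alpha(q)\ge\alpha(qd/k)^{b_j}$. Hence $-\gamma\le2\alpha b_jd^2a$. Also $f-v\le f(1-v)\le v(1-v)/\alpha$.

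A block without a test leaves $G_j=G_{j-1}$. So in all cases,
$$G_j\ge-\Lambda_jG_0,\qquad\Lambda_j=8d^8b_j^2.\tag{6}$$

The conditional density of $Z$ is always at most $1/V(r^*)$. Initially this holds because the density is at most $2$, and step 3 preserves it. Therefore $v+G_{j-1}^+\le\min(1,v/V(r^*))$ before block $j$.

If the block is good and runs a test, then $\gamma\ge1-2\delta_j$, and Lemma 6(i) gives $f-v\ge G_{j-1}^+$. Thus every good block satisfies $G_j\ge G_{j-1}-2\delta_jG_{j-1}^+$.

On a bad block, (6) gives $G_j\ge G_{j-1}-G_{j-1}^+-\Lambda_jG_0$. It also gives $\mathbb EG_{j-1}^+\le\bar G_{j-1}+\Lambda_jG_0$. Taking expectations,
$$\bar G_j\ge(1-3\delta_j)\bar G_{j-1}-4\delta_j\Lambda_jG_0.$$
Inductively $\bar G_{j-1}\ge w_0G_0\ge G_0/2$, so the right side is at least $(1-1/b_j)\bar G_{j-1}$. Since $w_j(1-1/b_j)\ge1-2/b_j=w_{j-1}$, we obtain $w_j\bar G_j\ge w_{j-1}\bar G_{j-1}$.

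**Accuracy.** Let $\varepsilon\le1/2$ and $\varepsilon'=(1-4\eta)\varepsilon$. Suppose $j\ge1$ and
$$b_j\ge\frac{m\ln(1/\varepsilon')+k\ln d}{(1-\eta)D((1-\eta)a)},\qquad b_j\ge\tilde O\Big(\eta^{-3}\Big(\frac{k^2}{\Delta^5}+\frac1{\Delta^3\varepsilon^2}\Big)\Big),\tag{7}$$
with a sufficiently large hidden factor.

Except with probability $O(\delta_j)$, step 1 returns with $g\ge\Delta/2$, and so $e\le\eta\min(\varepsilon',a/4)$. We have $|a_{\hat U}-a|\le s(U,\hat U)$. Hence also $\underline q\ge k/d+(1-\eta/2)a$, except with probability $O(\delta_j)$.

Consider passing when the frequency of heads is at least $k/d+(1-\eta)a$. By the Chernoff bound, (7) and Lemma 1, this test has level at most $V(\varepsilon')$. By Hoeffding's inequality, it passes at bias $\underline q$ with probability at least $1-\delta_j$. So $\varepsilon'$ meets the power condition of step 2, and after the block $r^*\le\varepsilon'/(1-3\eta)<1/2$.

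If all blocks so far are good and all tests have passed, then $s(U,Z)\le(1+\eta)r^*\le\varepsilon$. The output therefore fails with probability at most $O(\sum_i\delta_i)+1/b_j\le1/b_0$.

Block $j$ ends by step $2b_j$. Taking $\eta=1/10$ and a constant $b_0$ proves (b).

For (c), we have $\sigma-k/d\le a\le\sigma$, so $D((1-\eta)a)\sim(1-\eta)\sigma\ln d$. The second condition in (7) is polylogarithmic in $d$. Choose the least $b_0$ for which (7) holds at $j=1$ throughout the class. That block ends at step $1+b_1$. Letting $\eta\to0$ slowly gives the stated constant. ∎

## 5 Conclusion

An algorithm that must keep improving can shed only part of the overhead in the DBPCA bound. Along the run, the iterated logarithm survives with the confidence level as its exponent. In law, the burn-in survives up to logarithmic factors. Unlimited memory improves neither the exponent nor the leading constant.

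Two questions remain open. We have not determined the optimal dependence on the eigengap under either requirement. We also do not know whether the lower bound of Theorem 2 holds for $k\ge2$ when only the mean spectral error must be monotone.

## A Proof of Lemma 1

The principal angles $0\le\theta_1\le\dots\le\theta_k\le\pi/2$ between a fixed subspace and a uniform one have density proportional to
$$\prod_i\sin^{d-2k}\theta_i\prod_{i<j}(\sin^2\theta_j-\sin^2\theta_i)\tag{8}$$
(James, 1954). Substituting $\sin\theta_i=ry_i$ gives
$$V(r)=r^m\int_{[0,1]^k}\psi(y)\prod_i(1-r^2y_i^2)^{-1/2}\,dy,$$
where $\psi\ge0$ does not depend on $r$.

The integral increases with $r$ and equals 1 at $r=1$. At $r=0$ it equals $\mathbb E\prod_i\cos\theta_i$, which is at least $\mathbb E\det(U^\top Z)^2=\binom dk^{-1}$ by Cauchy–Binet. Finally, for $r\le0.7$,
$$\frac{d\ln V}{d\ln r}\le m+\frac{kr^2}{1-r^2}\le2m.\qquad∎$$

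## B Proof of Lemma 2

If $F$ averages $n$ fresh outer products $xx^\top$, the Hilbert-space Hoeffding inequality (Pinelis, 1994) gives
$$\Pr[\|F-A\|_F\ge\xi]\le2e^{-n\xi^2/8}.\tag{9}$$
A product $FQ$ can be accumulated in $O(kd)$ memory.

**One step.** This is the noisy power argument of Hardt and Price (2014). Suppose $\Delta\ge g$. Write the current subspace as the span of $U+U_\perp Y$, so that $t=\|Y\|$ is the tangent of its largest angle to $U$. Let $\xi=\|F-A\|$, and suppose $\xi\max(1,t)\le g/8$. Multiplication by $I+F$ gives a new tangent
$$t'\le\frac{(1+\lambda_{k+1})t+\xi(1+t)}{1+\lambda_k-\xi(1+t)}\le(1-g/4)t+\xi.\tag{10}$$

**A trial.** In the manner of Shamir (2016), start from $FG$, where $G$ is a standard Gaussian $d\times k$ matrix. If $\Delta\ge g$ and $\|F-A\|\le g/2$, all $k$ singular values of $U^\top F$ are at least $g/2$. Also $\mathbb E_G\|FG\|_F^2\le k$.

A standard Gaussian $k\times k$ matrix has least singular value at least $c/\sqrt k$ with probability $0.9$ (Edelman, 1988). Hence $t=O(k/g)$ with probability at least $3/4$.

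Now take $O(g^{-1}\ln(2k/g))$ steps with $\xi\le c'g^2/k$. By (9) and (10), the trial uses $O(k^2g^{-5}\ln^2(2k/g))$ points. With probability at least $1/2$, it produces $Q$ with $s(U,Q)\le g/100$.

**A check.** For any $Q$, define
$$\beta_1=\lambda_{\min}(Q^\top AQ),\qquad\beta_2=\|(I-P_Q)A(I-P_Q)\|,\qquad\beta_3=\|(I-P_Q)AQ\|.$$
One fresh product $FQ$ estimates $\beta_1$ and $\beta_3$ within $g/100$.

To estimate $\beta_2$, project the points by $I-P_Q$. Form $M=\prod_{l=1}^L(I+F_l)$ implicitly, with $1000L$ projected points per factor. Since
$$\mathbb E(I+F_l)^2\preceq(1+\beta_2)^2\Big(1+\frac1{1000L}\Big)I,$$
every unit vector $u$ has $\mathbb E\|Mu\|^2\le1.002(1+\beta_2)^{2L}$. A top eigenvector $u$ of the projected covariance has $\mathbb E\,u^\top Mu=(1+\beta_2)^L$. By Chebyshev's inequality, $\|M^\top u\|\ge(1+\beta_2)^L/2$ with probability $0.99$.

For a standard Gaussian vector $z$, anti-concentration of $u^\top Mz$ and Markov's inequality then give
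$$\frac1{20}\le\frac{\|Mz\|}{(1+\beta_2)^L}\le5\sqrt d$$
with probability at least $0.85$. So for $L=O(g^{-1}\ln(20d))$, the number $\hat\beta_2=\|Mz\|^{1/L}-1$ is within $g/100$ of $\beta_2$ with this probability.

Accept $Q$ if $\hat\beta_3\le g/20$ and a majority of $O(\ln(db))$ independent estimates satisfy $\hat\beta_2\le\hat\beta_1-0.8g$. Except with probability $(db)^{-30}$, both of the following hold.

* If $\Delta\ge g$ and $s(U,Q)\le g/100$, then $Q$ is accepted. Indeed, each $\beta_i$ is within $2s(U,Q)$ of its value at $U$.
* If $Q$ is accepted, then $\beta_3\le0.06g$ and $\beta_1-\beta_2\ge0.78g$. Comparing $A$ with its block-diagonal part, the Weyl and Davis–Kahan inequalities give $\Delta\ge g/2$ and $s(U,Q)\le1/12$.

Run $O(\ln(db))$ trials and checks in turn, and reject if none is accepted. By admissibility, this uses at most $b/2$ points. It proves (b), and a false acceptance has probability at most $(db)^{-20}/4$.

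**Refinement.** Put $q=1-g/8$ and $L=\lceil(4/g)\ln b\rceil$. From the accepted $Q$, take $L$ more steps, using $\lfloor b/(4L)+(g/32)q^{L-l}b\rfloor$ points in step $l$. These total at most $b/2$.

By (9) and admissibility, all the errors $\xi_l$ are at most $g/16$, except with probability $(db)^{-20}/4$. Then (10), with $g/2$ in place of $g$, keeps the tangent at most 1 and gives
$$t_L\le b^{-1/2}+\sum_lq^{L-l}\xi_l.$$
By (9) and the triangle inequality, the sum has sub-Gaussian norm
$$O\Big(\sum_l\frac{q^{(L-l)/2}}{\sqrt{gb}}\Big)=O\big((g^3b)^{-1/2}\big).$$
This proves (a). ∎

## C Proofs of Lemmas 3–5

### C.1 Proof of Lemma 3

The posterior density is proportional to $\exp\langle P_Z,\sum_{t\le n}x_tx_t^\top\rangle$, and therefore to
$$\exp\Big(-\frac{n\Delta}2\Big\|P_Z-P_U-\frac{W_n}{n\Delta}\Big\|_F^2\Big).$$
This function is at most 1. By Lemma 1, a Frobenius ball of radius $r$ around any matrix has $\mu$-measure at most $(2r)^m$. So the integral of the function is at most $Cn^{-m/2}$.

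On any ball described in the lemma, the function is at least $e^{-C'w^2}$, and the ball has measure at least $d^{-k}n^{-m/2}$. Normalizing gives both claims. ∎

### C.2 Proof of Lemma 4

If $s(Q,Q')>\rho$, take $O=Q$ and use the triangle inequality.

Otherwise, consider the plane of the largest principal angle $\phi$. In it, $Q$ and $Q'$ contain the lines at angles $0$ and $\phi$. Obtain $O$ from $Q$ by turning its line to the angle $-\psi$, where $\sin\psi=\rho$.

The top eigenvalue of $P_Q-P_O$ is $\rho$, and its other eigenvalues are at most $0$. Its top eigenvector $z$ lies in the plane at angle $\pi/4-\psi/2$. For $E=P_{Q'}-P_Q$ and small $c_0$,
$$z^\top Ez=\sin\phi\,\cos(\phi+\psi)\ge\|E\|/2.$$

If $s(Z,O)\le c_0\rho$, Davis–Kahan shows that a top eigenvector $z'$ of $P_Q-P_Z$ is within $O(c_0)$ of $z$. Thus $z'^\top Ez'>0$ when $c_0$ is small enough. A difference of two projectors of equal rank has symmetric spectrum, so $z'^\top(P_Q-P_Z)z'=s(Z,Q)$. Consequently
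$$s(Z,Q')\ge z'^\top(P_Q-P_Z+E)z'>s(Z,Q).\qquad∎$$

### C.3 Proof of Lemma 5

As in Duchi and Haque (2024), we accumulate small conditional error probabilities across scales. Here the errors are harmful moves, at times chosen by the algorithm.

Put $r_i=\sqrt{H2^{-i}}$. If the output changes in epoch $i$, let $\tau_i$ be the first step at which it does. Let $O_i$ be given by Lemma 4 for this move and $\rho=r_i$. Call the epoch *risky* if such a change occurs and
$$\Pi_{\tau_i}\big(B(O_i,c_0r_i/3)\big)\ge T^{-1/4}.$$
This condition is determined at time $\tau_i$, without reference to $U$.

**Exceptional epochs are usually risky.** By Doob's inequality, $\max_{n\le2^{i+1}}\|W_n\|_F^2\le H2^i$ except with probability $2/H$. Suppose this holds and $i$ is exceptional. Then
$$s(U,O_i)\le2r_i\le5\sqrt{H/\tau_i},$$
and $c_0r_i/3\ge\tau_i^{-1/2}$ for large $T$. Lemma 3 with $w=\sqrt H$ gives the ball posterior mass at least $e^{-CH}$. This is at least $T^{-1/4}$ when $\kappa$ is small.

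So the expected number of exceptional epochs that are not risky is at most $2T/H$.

**Few epochs are risky on $\mathcal M_T$.** Divide the epochs into consecutive groups $q=1,\dots,\sqrt T$ of size $\sqrt T$. Let $\hat U_q$ be the batch PCA estimate at step $2^{T+(q+1)\sqrt T}$, one group after group $q$ ends.

Let $\mathcal G$ be the event that $s(U,\hat U_q)\le c_0r_i/3$ for every $q$ and every $i$ in group $q$. Batch PCA has error at most $2\|W_n\|/(n\Delta)$. Chebyshev's inequality therefore gives $\Pr[\neg\mathcal G]\le C\sqrt T\,2^{-\sqrt T}$.

Let $R_q$ be the event that group $q$ contains a risky epoch, and let $i$ denote the first one. Define
$$E_q=R_q\cap\{s(\hat U_q,O_i)\le2c_0r_i/3\}.$$
On $\mathcal G\cap R_q$,
$$U\in B(O_i,c_0r_i/3)\ \Longrightarrow\ E_q\ \Longrightarrow\ U\in B(O_i,c_0r_i)\ \Longrightarrow\ \neg\mathcal M_T.$$

Let $K_q$ be the event that none of $E_{q-2},E_{q-4},\dots$ occurs. It is determined before group $q$ starts, and it contains $\mathcal M_T\cap\mathcal G$. The time of the first risky move in group $q$ is a stopping time for $(\mathcal F_n)$. Conditioning at that time,
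$$\Pr[K_q\cap E_q]\ge T^{-1/4}\Pr[K_q\cap R_q]-\Pr[\neg\mathcal G]\ge T^{-1/4}\Pr[\mathcal M_T\cap R_q]-2\Pr[\neg\mathcal G].$$

The events $K_q\cap E_q$ are disjoint for $q$ of the same parity, so their probabilities sum to at most 2. Hence $\sum_q\Pr[\mathcal M_T\cap R_q]\le3T^{1/4}$ for large $T$. Each group has $\sqrt T$ epochs, so
$$\mathbb E[X\mathbf 1_{\mathcal M_T}]\le2T/H+3T^{3/4}.\qquad∎$$

## D Proof of Lemma 6

**(i)** If $\varepsilon\ge(1+\eta)r$, then $f=1$. If $\varepsilon\le(1-\eta)r$, then $f=v/V(r)$. In between, Lemma 1 gives
$$f\ge\frac{V((1-\eta)r)}{V(r)}\ge(1-\eta)^{2m}\ge\Big(\frac{(1+\eta)r}{r^*}\Big)^m\ge\frac v{V(r^*)}.$$

**(ii)** For $t\in(0,1]$, let $\Psi_t$ multiply all principal angles to $U$ by $t$, keeping the principal planes fixed. This map is defined almost everywhere, and it moves each subspace by at most $(1-t)\pi/2$.

We have $\sin^2y-\sin^2x=\sin(y-x)\sin(y+x)$, and $\sin(tx)\ge t\sin x$ on $[0,\pi]$. So (8) gives, for every measurable $E$,
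$$\mu(\Psi_tE)\ge t^m\mu(E).\tag{11}$$

Choose $t$ with $\varepsilon=\sin(t\pi/2)$. Let $E=B(\hat U,r)\setminus B(U,\varepsilon)$ and $h=r/(8m)$. The sets $\Psi_{t^i}E$, for integers $0\le i\le h/(1-t)$, are disjoint because their largest angles lie in disjoint intervals.

Each has measure at least $(1-h)^m\mu(E)\ge\frac{15}{16}\mu(E)$. All of them lie in $B(\hat U,r+r/(4m))$, which has measure at most $e^{1/2}V(r)$ by Lemma 1. Hence
$$1-f=\frac{\mu(E)}{V(r)}\le\frac{2(1-t)}h=\frac{16m(1-t)}r.$$

It remains to show that $1-t\le1-v$. Let $u_1,\dots,u_k$ be an orthonormal basis of $U$, and let $Z\sim\mu$. The unit vector $z\in Z$ orthogonal to $u_2,\dots,u_k$, taken with a random sign, is uniform on the sphere of their orthogonal complement. Project it onto a fixed plane in that complement containing $u_1$. This shows
$$\cos\theta_k\le|\langle z,u_1\rangle|\le\cos\phi,$$
with $\phi$ uniform on $[0,\pi/2]$. Thus $1-v=\Pr[\theta_k>t\pi/2]\ge1-t$.

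**(iii)** By invariance under the orthogonal maps preserving $U$, the traceless matrix $\int_{B(U,\varepsilon)}(P_Z-\frac kdI)\,d\mu$ is a multiple of $P_U-\frac kdI$. Pairing it with $P_U$ and with $A$ gives
$$\int_{B(U,\varepsilon)}a_Z\,d\mu=\frac{ad}m\sum_i\operatorname{Cov}\big(\cos^2\theta_i,\ \mathbf 1[\sin\theta_k\le\varepsilon]\big).$$

Suppose a density satisfies $\varphi(x\vee y)\varphi(x\wedge y)\ge\varphi(x)\varphi(y)$. Then any two bounded coordinatewise decreasing functions have nonnegative covariance (Karlin and Rinott, 1980). The density (8) has this property, because the kernel $(y-x)_+$ does and the property is preserved by products. So every term is nonnegative, and we keep only $i=k$.

Let $\theta$ and $\theta'$ be independent copies of $\theta_k$, conditioned to lie below and above $\arcsin\varepsilon$ respectively. The remaining covariance is
$$v(1-v)\,\mathbb E[\cos^2\theta-\cos^2\theta']\ge v(1-v)\,\mathbb E\sin^2(\theta'-\theta).$$

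By (11) and Lemma 1, the density of $\theta_k$ at $x$ is at most $mV(\sin x)/x\le m$. One of the two conditioning events has probability at least $1/2$, so one of $\theta,\theta'$ has density at most $2m$. Therefore $\theta'-\theta\ge1/(4m)$ with probability at least $1/2$, and the covariance is at least $v(1-v)/(40m^2)$. Since $40m^3\le d^6$, the claim follows. ∎
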